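# The Price of a Fixed Routing for K Traffic Profiles

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much congestion is lost by keeping one routing for $K$ known traffic profiles instead of re-optimizing for each profile. The worst-case factor is exactly $(K+1)/2$ for multi-path routing. It is exactly $K$, as a supremum, when the fixed and the re-optimized routings both use single paths. The lower bounds hold in undirected networks with unit capacities, and even for the mean congestion over equiprobable profiles.**

**For multi-path routing, $K^{O(K/\epsilon)}$ nodes suffice to reach a $1-\epsilon$ fraction of the worst case. Thus a known list of $O(\log N/\log\log N)$ profiles can force a loss of $\Omega(\log N/\log\log N)$ in an $N$-node network. This is within a factor $O(\log\log N)$ of the loss when nothing is known about the traffic. In planar networks, the multi-path loss can still be $\Omega(\sqrt K)$.**

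Keywords: Traffic engineering, Oblivious routing, Static and dynamic routing, Unsplittable flow, Random lifts.

## I. Introduction

An operator who knows that traffic moves among a few profiles can install one routing for all of them, or reconfigure whenever the profile changes. Kashyap, Bhattacharjee, La, Shayman and Tabatabaee [1] study the first option. They also measure its *oblivious ratio* on the given profiles, that is, the largest ratio between its congestion on a profile and the optimal congestion for that profile. On two backbone topologies with up to 50 random profiles, their multi-path routing has ratio at most 1.2, and the average ratio grows with the number of profiles.

We determine how fast the best achievable ratio can grow with the number $K$ of profiles. For undirected networks, a logarithmic answer is a natural guess. Räcke's routing has ratio $O(\log N)$ against all traffic matrices [2], and the matching lower bounds use polynomially many matrices [3], [4]. The guess is false, and the growth is linear. Our contributions are:

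- Every network has a fixed multi-path routing with ratio at most $(K+1)/2$. For each $K\ge2$, an undirected unit-capacity network attains this value (Theorems 3.1 and 3.2).
- A $1-\epsilon$ fraction of this value is reached with $K^{O(K/\epsilon)}$ nodes (Theorem 3.3). This determines the worst multi-path ratio of undirected networks within a factor $O(\log\log N)$ for all $K$ and $N$, and within $1+o(1)$ when $K\log K=o(\log N)$.
- Planar unit-capacity networks of treewidth at most three can have multi-path ratio $\Omega(\sqrt K)$ (Theorem 3.5).
- If both routings being compared use single paths, the supremum of the ratio is $K$, again over undirected unit-capacity networks (Theorems 4.1 and 4.2).

All lower bounds also hold for mean congestion, the objective of [1]. The upper bounds are elementary. The main work is in the lower bounds, where flow may take any path and cross links in either direction.

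### A. Related Work

Routing for a finite set of matrices is studied in [1], [5], [6], [7]. The rounding theorem of [1] compares a fixed single-path routing with the best *fixed* multi-path routing. Our benchmark changes with the profile.

The closest earlier result is the directed lower bound of Azar, Cohen, Fiat, Kaplan and Räcke [8]. It has $K$ bottlenecks and one commodity for each pair of bottlenecks, and $K$ matrices force a ratio of about $K/2$. We borrow this pattern of demands. Their graph has $O(K^2)$ nodes, so by [2] its ratio drops to $O(\log K)$ when the directions are removed. Tight directed bounds in terms of nodes and commodities appear in [9].

For undirected networks, the grid constructions [3], [4] give $\Omega(\log K)$ in our parameter. We know of no larger published bound in terms of $K$. The gaps for robust network design in [10], [11] concern polytopes of matrices and are stated in terms of $N$.

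We use several known techniques. Andrews and Zhang [12] combine large girth with a bound on total capacity to confine undirected flow to intended paths. Englert and Räcke [13] use large girth in their $\Omega(\log N/\log\log N)$ lower bound for oblivious routing in $L_p$ norms. Random lifts are studied in [14], and our estimate for words in random permutations follows [15]. The planar example adds chords to the diamond graphs of [16].

Section II states the problem. Sections III and IV treat multi-path and single-path routing, and Section V concludes. The two longer proofs are in the Appendix.

## II. Network Model and Problem Statement

As in [1], a network is an undirected graph with $N$ nodes and links of unit capacity. A *demand* $d$ is an ingress-egress pair, and profile $T_k$ gives it a size $t_d^k\ge0$. The profiles $T_1,\dots,T_K$ are nonzero and occur with probabilities $p_1,\dots,p_K$. We write $[K]=\{1,\dots,K\}$ and assume $K\ge2$.

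A *routing* $f$ assigns to each demand a probability distribution on simple paths between its ends. It is *single-path* if each distribution is supported on one path. Let $f_d(e)$ be the probability that the path of $d$ uses link $e$. The congestion of $f$ on $T_k$ is

$$\mathrm{cong}(f,T_k)=\max_e\sum_d t_d^kf_d(e).$$

Let $\mathrm{OPT}(T_k)$ be its minimum over all routings. We measure a fixed routing by

$$\mathrm{Obl}(f)=\max_k\frac{\mathrm{cong}(f,T_k)}{\mathrm{OPT}(T_k)},\qquad \mathrm{Avg}(f)=\frac{\sum_kp_k\,\mathrm{cong}(f,T_k)}{\sum_kp_k\,\mathrm{OPT}(T_k)}.\tag{1}$$

The first quantity is Equation 5 of [1]. Since $\mathrm{Avg}(f)\le\mathrm{Obl}(f)$, we prove upper bounds for the first and lower bounds for the second.

Let $\rho(K,N)$ be the supremum of $\min_f\mathrm{Obl}(f)$ over networks with at most $N$ nodes and lists of $K$ profiles. It is nondecreasing in $K$, because a profile may be repeated. We do not check that our examples are connected. Their components can be joined by bridges, which no path of a demand can use.

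## III. Fixed Routing of Splittable Traffic

### A. Upper Bound

*Theorem 3.1:* For any network and any $K$ profiles, some fixed routing has $\mathrm{Obl}(f)\le(K+1)/2$.

*Proof:* Scale the profiles so that $\mathrm{OPT}(T_k)=1$, and let $f^k$ be optimal for $T_k$. For a demand $d$ that is not identically zero, let $t_d^a\ge t_d^b$ be its two largest sizes, with $a\ne b$. Put $r=t_d^b/t_d^a$. Route $d$ by $\sum_lq_d^lf_d^l$, where $q_d^a=1-r/2$, $q_d^b=r/2$ and the other weights are zero. Then

$$t_d^kq_d^l\le t_d^l/2\qquad\text{for all }k\ne l.\tag{2}$$

For $l=b$ this follows from $t_d^k\le t_d^a$. For $l=a$ it follows from $t_d^k\le rt_d^a$ and $r(1-r/2)\le1/2$. The load of $T_k$ on a link $e$ is therefore at most

$$\sum_dt_d^kf_d^k(e)+\frac12\sum_{l\ne k}\sum_dt_d^lf_d^l(e)\le1+\frac{K-1}2.\qquad\square$$

The same proof applies to directed networks and arbitrary capacities.

### B. An Undirected Network Attaining the Bound

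*Theorem 3.2:* There is a network with at most $2^{\binom K2+1}$ nodes and $K$ equiprobable profiles in which every routing has $\mathrm{Avg}(f)\ge(K+1)/2$.

*Proof:* The *terminals* are the binary vectors whose coordinates are indexed by the pairs $\{k,l\}\subseteq[K]$. Their number is $x=2^{\binom K2}$. Two terminals are $k$-equivalent if they differ only in coordinates containing $k$. For each $k$-equivalence class, add a *hub* of color $k$ and join it to the members of the class by *access links* of color $k$. There are $x$ access links of each color, and at most $x$ hubs in all.

There are two kinds of unit demands.

- Each access link of color $k$ has an *own demand* between its ends, present only in $T_k$.
- Any two terminals that differ exactly in coordinate $\{k,l\}$ have a *shared demand* of type $\{k,l\}$, present in $T_k$ and $T_l$.

To route $T_k$, put each own demand on its link, and send each demand of type $\{k,l\}$ through its hub of color $l$. Every link then has load one. Each terminal has $K$ links and is an end of $K$ demands of $T_k$, so $\mathrm{OPT}(T_k)=1$.

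Now fix a routing $f$. Let $\Lambda$ be the sum over $k$ of the total load of $T_k$ on access links of color $k$. Every own demand contributes at least one to $\Lambda$. Coordinate $\{k,l\}$ can change along a path only at a hub of color $k$ or $l$, and passing through that hub uses two links of its color. Hence every shared demand contributes at least two. It follows that

$$x\sum_k\mathrm{cong}(f,T_k)\ge\Lambda\ge Kx+2\binom K2\frac x2=\frac{K(K+1)}2\,x.\qquad\square$$

### C. Smaller Networks

Theorem 3.2 has $K=\Theta(\sqrt{\log N})$, whereas Räcke's bound leaves room for linear growth up to $K=\Theta(\log N)$. We show that linear growth persists over almost this whole range.

*Theorem 3.3:* For every $\epsilon\in(0,1)$, there is a network with $K^{O(K/\epsilon)}$ nodes and $K$ equiprobable profiles in which every routing has $\mathrm{Avg}(f)\ge(1-\epsilon)(K+1)/2$.

*Proof:* See Appendix.

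The construction replaces the independent coordinates by vectors with no short linear relation. This creates paths that avoid colors $k$ and $l$, and we must keep them long. A hub would apply many of the vectors in a single hop, so we replace it by a sparse graph that is still shared by $K-1$ types of demands. A random lift then removes most of the remaining short paths while preserving the intended ones.

*Corollary 3.4:* For all $K\ge2$ and $N\ge16$,

$$\Omega\Big(\min\Big\{K,\frac{\log N}{\log\log N}\Big\}\Big)\le\rho(K,N)\le\min\Big\{\frac{K+1}2,\;O(\log N)\Big\}.$$

If $K\log K=o(\log N)$, then $\rho(K,N)=(1-o(1))(K+1)/2$.

*Proof:* Räcke [2] proves that every undirected network has a routing whose congestion on every matrix $T$ is $O(\log N)\,\mathrm{OPT}(T)$. Together with Theorem 3.1, this gives the upper bound.

For the lower bound, apply Theorem 3.3 with $\epsilon=1/2$ and $\min\{K,\lfloor c\log N/\log\log N\rfloor\}$ profiles, for a small constant $c$. If this number is below two, use $\rho\ge1$. For the last claim, take $\epsilon$ to be a large constant times $K\log K/\log N$. $\square$

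### D. Planar Networks

*Theorem 3.5:* There is a planar network of treewidth at most three, with $K$ profiles and suitable probabilities, in which every routing has $\mathrm{Avg}(f)\ge\frac12\lfloor\sqrt{K-1}\rfloor$.

*Proof:* Put $r=\lfloor\sqrt{K-1}\rfloor$ and $h=r^2$. We use $h+1$ profiles, and repeat one if necessary, dividing its probability among the copies. We may use integer capacities and measure load relative to capacity. Indeed, replacing a link of capacity $c$ by $c$ disjoint two-link paths preserves the best achievable ratios, planarity and the treewidth bound.

Start with one *main link*. In step $j=1,\dots,h$, replace every main link $uv$ by four main links $ua,av,ub,bv$, where $a,b$ are new nodes. Also add a *chord* $ab$ of level $j$ and capacity $w_j=2^{h-j+1}$. There are $4^{j-1}$ chords of level $j$. Give each of the final $4^h$ main links capacity $r$. The graph is planar, and the sets $\{u,a,v,b\}$ form a tree decomposition.

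Profile $T_0$ has probability $1/2$ and demands $w_j$ between the ends of every chord of every level $j$. The chords carry it with congestion one.

For $j\ge1$, profile $T_j$ has probability $1/(2h)$ and demands $rw_j$ between the ends of every chord of level $j$. Each main link created in step $j$ becomes a subnetwork whose main links carry $r2^{h-j}=rw_j/2$ units between its ends. Sending half of each demand through $u$ and half through $v$ therefore routes $T_j$ with congestion one.

Give the two initial nodes heights $0$ and $2^h$, and give $a,b$ the average height of $u,v$. A final main link changes the height by one, and a chord preserves it. A path from $a$ to $b$ other than their level-$j$ chord must visit $u$ or $v$. It therefore uses at least $2\cdot2^{h-j}=w_j$ main links.

Fix $f$. Let $\alpha_j$ be the average, over chords of level $j$, of the fraction of the chord's demand routed on that chord. Let $\bar\alpha$ be the average of $\alpha_1,\dots,\alpha_h$. Then $\mathrm{cong}(f,T_j)\ge r\alpha_j$. Averaging over the main links also gives

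$$\mathrm{cong}(f,T_0)\ge\frac1{r4^h}\sum_{j=1}^h4^{j-1}w_j^2(1-\alpha_j)=r(1-\bar\alpha).$$

The mean congestion is thus at least $\frac12r(1-\bar\alpha)+\frac12r\bar\alpha=r/2$. $\square$

## IV. Fixed Routing on Single Paths

Let $\mathrm{OPT}^{\mathrm{sp}}(T)$ be the least congestion of a single-path routing of $T$. Define $\mathrm{Obl}^{\mathrm{sp}}$ and $\mathrm{Avg}^{\mathrm{sp}}$ by Equation 1, with $\mathrm{OPT}^{\mathrm{sp}}$ in place of $\mathrm{OPT}$.

*Theorem 4.1:* For any network and any $K$ profiles, some fixed single-path routing has $\mathrm{Obl}^{\mathrm{sp}}(f)\le K$.

*Proof:* Scale so that $\mathrm{OPT}^{\mathrm{sp}}(T_k)=1$. Give each demand $d$ its path in an optimal single-path routing of a profile $T_l$ that maximizes $t_d^l$. In any profile, the demands assigned to $l$ are no larger than they are in $T_l$. They put load at most one on each link, and there are $K$ values of $l$. $\square$

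*Theorem 4.2:* For every $\epsilon>0$, there is a network with $K$ equiprobable profiles in which every single-path routing has $\mathrm{Avg}^{\mathrm{sp}}(f)\ge K-\epsilon$.

*Proof:* See Appendix.

The factor of almost two between Theorems 3.1 and 4.2 has a simple source. For a demand shared by two profiles, the mixture in Equation 2 varies continuously with the ratio of its two sizes. A single-path routing must switch abruptly at some ratio $\theta$. Demands on the two sides of the switch then impose extra loads of about $\theta$ and $1/\theta$, whose sum is at least two.

## V. Conclusion

The worst-case cost of never reconfiguring an undirected network is linear in the number of traffic profiles. It is $(K+1)/2$ with splitting and $K$ without it. With splitting, the linear growth continues until it is within a factor $O(\log\log N)$ of Räcke's bound for arbitrary traffic. The small ratios observed in [1] therefore cannot be explained by the shortness of the list of profiles alone. Our examples are adversarial and at least exponentially large in $K$, so they do not conflict with those measurements.

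We have not closed the factor $\log\log N$ in Corollary 3.4, or the gap between $\sqrt K$ and $K$ for planar networks. We have also not optimized the size of the network in Theorem 4.2.

## Appendix

### Proof of Theorem 3.3

Put $g=\lceil2K/\epsilon\rceil$.

**The base network.** Choose a vector space $Y$ over $\mathbb F_2$ with $K^{2(K+g)}<|Y|\le2K^{2(K+g)}$. For each pair $\{k,l\}$, choose a vector $v_{kl}=v_{lk}\in Y$ so that any at most $K+g$ of these vectors are linearly independent. A greedy choice works, since fewer than $|Y|$ vectors are sums of at most $K+g-1$ earlier ones.

Let $V_k$ be the subspace with basis $\{v_{kl}:l\ne k\}$. Let $\phi_k$ be a linear automorphism of $Y$ that permutes this basis in a single cycle.

The network $G_0$ has terminals $(y,i)$ and hubs $[y,k]$, where $y\in Y$, $0\le i\le K-2$ and $k\in[K]$. It has two kinds of links of color $k$:

- *access links*, joining $(y,i)$ to $[\phi_k^iy,k]$;
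- *core links*, joining $[y,k]$ to $[y+v_{kl},k]$ for $l\ne k$.

All degrees are at most $2K$. Each color has one access link per terminal and half as many core links.

A shared demand of type $\{k,l\}$ joins $(y,i)$ to $(y+v_{kl},i)$, with one demand for each unordered pair of this form. Its *standard path* of color $l$ is

$$(y,i),\quad[\phi_l^iy,\,l],\quad[\phi_l^iy+\phi_l^iv_{kl},\,l],\quad(y+v_{kl},i).$$

For fixed $k\ne l$, these paths use each access link of color $l$ exactly once. They also use each core link of color $l$ exactly once, since $\phi_l^iv_{kl}$ runs through the basis of $V_l$ as $i$ varies.

**Words of walks.** Label the access link of color $k$ at $(y,i)$ by the letter $\lambda=(k,i,y+V_k)$. A walk reads $\lambda$ when it crosses this link toward the hub, and $\lambda^{-1}$ in the other direction. It reads nothing on core links. Call a walk *balanced* if its word reduces to the empty word by canceling adjacent inverse letters. Standard paths are balanced.

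*Lemma A.1:* Let $W$ be a balanced walk with $h\le g$ links.

(a) If $W$ starts at $(y,i)$, it ends at a terminal $(y',i)$. Moreover, $y'-y$ is a sum of at most $h$ vectors $v_{jj'}$, in each of which $j$ is the color of an access link of $W$.

(b) If $W$ starts at $[z,k]$, it ends at a hub $[z',k]$. Moreover, $z'-z$ is a sum of at most $h$ basis vectors of $V_k$.

*Proof:* We use induction on $h$. The conclusions hold for the empty walk and for a single core link, and they are preserved by concatenation. If $W$ starts with a core link, split that link off. Otherwise, its first letter cancels against a later letter, and both the part between them and the part after them are balanced. It thus suffices to treat a walk consisting of an access link, a balanced walk $W'$, and an access link with the inverse letter. Let the letter involved be $(k,i,Q)$.

Suppose $W$ starts at $(y,i)$. By (b), $W'$ moves from $[\phi_k^iy,k]$ by a sum of at most $h-2$ basis vectors of $V_k$. The last link returns to a terminal with the same index $i$. Since $\phi_k^{-i}$ permutes the basis, (a) follows.

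Suppose $W$ starts at a hub. By (a), $W'$ goes from $(y,i)$ to $(y',i)$, where $y'-y$ is a sum of at most $h-2$ of the chosen vectors. Both $y$ and $y'$ lie in the coset $Q$, so this sum lies in $V_k$. Cancel repeated summands. The remaining summands and the basis of $V_k$ form a set of at most $K+g$ chosen vectors, which is independent. Hence every remaining summand belongs to that basis. Applying $\phi_k^i$ proves (b). $\square$

By independence, any expression of $v_{kl}$ as a sum of at most $g$ chosen vectors contains $v_{kl}$ itself. So every balanced walk of length at most $g$ between the ends of a demand of type $\{k,l\}$ uses an access link of color $k$ or $l$.

**The lift.** Put $M=g+g^3(2K)^{g+1}$. For each letter $\lambda$, choose an independent uniform permutation $\pi_\lambda$ of $[M]$. The network $G$ has nodes $(u,\mu)$, where $u$ is a node of $G_0$ and $\mu\in[M]$. A core link $uv$ gives the links $(u,\mu)(v,\mu)$. An access link with letter $\lambda$, from terminal $u$ to hub $v$, gives the links $(u,\mu)(v,\pi_\lambda(\mu))$. Colors are inherited. The number of nodes is at most $2K|Y|M=K^{O(K/\epsilon)}$.

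For each shared demand $st$ of $G_0$ and each $\mu$, create a shared demand between $(s,\mu)$ and $(t,\mu)$. Create an own demand for each access link of $G$, and form the profiles as in Theorem 3.2.

Standard paths are balanced, so their lifts join the ends of these demands. Route each own demand of $T_k$ on its link, and each demand of type $\{k,l\}$ on its lifted standard path of color $l$. This gives congestion one. Each terminal again has $K$ links and $K$ demands of $T_k$, so $\mathrm{OPT}(T_k)=1$.

A nonempty reduced word of length at most $g$, evaluated in the permutations, fixes a given $\mu$ with probability at most $g^2/(M-g)$. To see this, reveal the trajectory of $\mu$ one letter at a time. Until a point repeats, each step queries a new value of a permutation or its inverse, because the word is reduced. That value is uniform among at least $M-g$ possibilities, of which at most $g$ have been visited.

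Call a demand of type $\{k,l\}$ *bad* if it has a path of at most $g$ links with no access link of color $k$ or $l$. Such a path projects to a walk in $G_0$ that is not balanced and whose word fixes $\mu$. There are at most $(2K)^{g+1}$ candidate walks. The demand is therefore bad with probability at most

$$(2K)^{g+1}\frac{g^2}{M-g}=\frac1g.$$

Fix permutations for which at most a $1/g$ fraction of the shared demands are bad.

**Counting the load.** Let $G$ have $x$ terminals. It then has $3Kx/2$ links and $D=K(K-1)x/4$ shared demands. Let $f$ have mean congestion $C$, and let $F$ be the total amount of shared demand that it sends on paths longer than $g$. Each shared demand occurs in two profiles, so summing loads over all links and profiles gives

$$2gF\le KC\cdot\frac{3Kx}2.\tag{3}$$

Define $\Lambda$ as in Theorem 3.2, so that $\Lambda\le KCx$. Every own demand contributes at least one to $\Lambda$, since it must enter the set of hubs of its color. A path between terminals that enters the hubs of one color must also leave them. Hence a shared demand that is not bad contributes at least two per unit of flow on paths of length at most $g$. Therefore

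$$KCx\ge Kx+2\big(D(1-1/g)-F\big).$$

Substituting Equation 3 and dividing by $Kx$ gives

$$C\Big(1+\frac{3K}{2g}\Big)\ge1+\frac{K-1}2\Big(1-\frac1g\Big)\ge\frac{K+1}2\Big(1-\frac1g\Big).$$

Thus $C\ge(1-2K/g)(K+1)/2\ge(1-\epsilon)(K+1)/2$. $\square$

### Proof of Theorem 4.2

Fix an even integer $m\ge2$ with $2(K-1)/m\le\epsilon$.

**Demands and bundles.** There are $n$ demands in each of the following classes, where $n$ will be large.

- For each $k$, an *own class* has size one in $T_k$. Its demands have the single available color $k$.
- For each $k<l$ and each integer $a\in[m/2,2m]$, the class $(k,l,a)$ has size $1/m$ in $T_k$ and $1/a$ in $T_l$. Its demands have the available colors $k$ and $l$.

All other sizes are zero.

A *pattern* of color $k$ selects, for every $l\ne k$, one class $c_l$ belonging to the pair $\{k,l\}$. A *bundle* of this pattern has one slot for a demand of the own class $k$. For each $l\ne k$, it has $1/t^l$ slots for demands of $c_l$, where $t^l$ is their size in $T_l$. The members from $c_l$ thus have total size one in $T_l$.

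Let $Z$ be the number of classes, $J$ the number of patterns of all colors, and $R$ the largest number of slots. Put

$$\delta=3^{-R},\qquad A_1=J+2RJ+2Z,\qquad A=2mK^2A_1.$$

Choose an integer $L\ge2$ with $\delta L\ge8Z$ and $\delta L/2>A+1$, and put $g=6AL$. None of these numbers depends on $n$.

*Lemma A.2:* For large $n$, there is a family of at most $JLn$ bundles with the following properties.

(a) No bundle has a repeated member, and the bipartite incidence graph $I$ between demands and bundles has no cycle of length at most $g+2$.

(b) For any sets $S_c$ of at least $n/3$ demands from each class $c$, every pattern has more than $An$ bundles whose members all lie in $\bigcup_cS_c$.

*Proof:* Draw $Ln$ bundles of each pattern, filling all slots independently and uniformly from their classes. For fixed sets $S_c$, a bundle lies in their union with probability at least $\delta$. By the Chernoff bound, a given pattern has fewer than $\delta Ln/2$ such bundles with probability at most $e^{-\delta Ln/8}$. There are at most $J2^{Zn}$ choices of pattern and sets, so with probability tending to one this never happens.

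Regard a repeated member as a cycle of length two. The expected number of cycles through exactly $j$ bundles is at most $(JLn)^jR^{2j}n^{-j}$, which does not depend on $n$. With probability tending to one, there are thus at most $n$ cycles of length at most $g+2$. Delete one bundle from each. Every count in (b) remains at least $(\delta L/2-1)n>An$. $\square$

**The network.** Create pairwise disjoint links $e_B$, one for each bundle $B$, and new ends $s_d,t_d$ for each demand $d$. For each available color $k$ of $d$, build a path $P_d^k$ from $s_d$ to $t_d$ as follows. It starts with $L$ new links. It then traverses, in any order, the links $e_B$ of all bundles of color $k$ that contain $d$, each followed by two new links.

Call these new links, and the nodes of these paths that are not on bundle links, *private* to $d$. Every private link has a private end. The network has at most $A_1Ln$ links. Let $H_d$ be the union of the paths of $d$. It is a path for an own demand and a cycle otherwise.

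To route $T_l$, send its own demands on $P_d^l$, and its demands of the pair $\{k,l\}$ on $P_d^k$. Every bundle link has load one, and every private link has load at most one. An own demand has size one, so $\mathrm{OPT}^{\mathrm{sp}}(T_l)=1$.

A *detour* of $H_d$ is a path between two distinct nodes of $H_d$ that has no link or internal node in $H_d$.

*Lemma A.3:* A detour of $H_d$ with fewer than $g$ links joins the two ends of a link $e_B$ with $d\in B$, and has at least $L$ links.

*Proof:* All links at private nodes of $d$ belong to $H_d$. So the ends of the detour lie on links $e_B$ and $e_{B'}$ with $d\in B\cap B'$. Map each private node to its demand, and both ends of each bundle link to its bundle. The detour becomes a walk in $I$ from $B$ to $B'$ that avoids $d$. If $B\ne B'$, this yields a cycle of length at most $g+2$, contradicting Lemma A.2. This proves the first claim for every demand.

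The detour and $e_B$ form a cycle of at most $g$ links. Since bundle links are disjoint, this cycle contains a private link of some demand $d'$. Replace each detour of $H_{d'}$ on the cycle by the bundle link joining its ends, using the first claim. The result is a cycle in $H_{d'}$, and so is all of $H_{d'}$. The original cycle therefore contains every private link of $d'$. There are at least $L$ of them, and none is $e_B$. $\square$

**Finding congested links.** Let $f$ be a single-path routing. We may assume that its mean congestion is at most $K$. The total load over all links and profiles is then at most $K^2A_1Ln$. Every demand has size at least $1/(2m)$ in some profile, so the paths of $f$ have total length at most $ALn$. In particular, at most $n/6$ of them are longer than $g$. Call the others *short*.

By Lemma A.3, a short path of $d$ is obtained from some $P_d^k$ by replacing bundle links with detours of at least $L$ links each. We say that $d$ *takes color* $k$. The short paths contain at most $An$ detours in total.

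Each class $c$ has at least $5n/6$ demands with short paths. So it contains a set $S_c$ of at least $n/3$ demands that take the same color, which we call the *preferred color* of $c$.

By Lemma A.2(b), every pattern has a bundle $B\subseteq\bigcup_cS_c$ whose link is not replaced by a detour in any short path. If $B$ has color $k$, every member whose class prefers $k$ uses $e_B$. Consequently, for every pattern $(c_l)_{l\ne k}$ of color $k$,

$$\mathrm{cong}(f,T_k)\ge1+\sum_{l:\;c_l\text{ prefers }k}\frac{t^k(c_l)}{t^l(c_l)},\tag{4}$$

where $t^j(c)$ is the size in $T_j$ of a demand of class $c$.

We now choose one pattern of each color, treating each pair $k<l$ separately. In Equation 4, the class $(k,l,a)$ contributes $a/m$ for color $k$ if it prefers $k$. It contributes $m/a$ for color $l$ if it prefers $l$. There are three cases.

- If no class of the pair prefers $k$, select $a=m/2$ for color $l$. It contributes two.
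- If $(k,l,2m)$ prefers $k$, select it for color $k$. It contributes two.
- Otherwise, let $a<2m$ be the largest value whose class prefers $k$. Select $a$ for color $k$ and $a+1$ for color $l$. Together they contribute

$$\frac am+\frac m{a+1}\ge2\sqrt{\frac a{a+1}}\ge2-\frac4m.$$

Make any remaining selections arbitrarily. Summing Equation 4 over $k$ and dividing by $K$ gives

$$\mathrm{Avg}^{\mathrm{sp}}(f)\ge1+\frac{K-1}2\Big(2-\frac4m\Big)\ge K-\epsilon.\qquad\square$$
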